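\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Non-Uniform Recovery for Random MIMO Radar Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider target localization by $\ell_1$-minimization in a multiple-input multiple-output (MIMO) radar with $M$ transmitters and $N$ receivers at random positions. The main theorem of Rossi, Haimovich and Eldar asserts that $K$ targets on a grid of $G$ directions are stably recovered, with probability $1-\varepsilon$, once $MN$ is of order $K\log^2(G/\varepsilon)$. We give a short proof with the same measurement count and error bound, up to absolute constants. It rests on one scalar moment estimate, derived from Khintchine's inequality, and needs neither matrix concentration nor a decoupling inequality. The result holds as originally stated for transceivers, and for independent arrays of any sizes that have a common distribution or are each isotropic. For the remaining isotropic designs we show that the original statement can fail, and we prove it under an additional condition whose order is optimal in the worst case.
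\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, MIMO radar, random arrays, non-uniform recovery, golfing scheme.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ngular} resolution in radar is bought with aperture, and filling a large aperture with antennas is expensive. When targets are few, a multiple-input multiple-output (MIMO) radar can instead scatter $M$ transmitters and $N$ receivers at random and recover the scene by $\ell_1$-minimization. The $M+N$ elements then supply $MN$ measurements. This economy also makes the analysis difficult, because measurements that share an element are dependent.

Rossi, Haimovich and Eldar \cite{RHE} developed this framework. Their main result \cite[Theorem 4]{RHE} concerns a fixed scene of $K$ targets on $G$ grid points. It states that if the measurement matrix is isotropic and $MN\geq CK\log^2(cG/\varepsilon)$, then with probability $1-\varepsilon$ the error at noise level $\sigma$ is at most $C_1\sigma\sqrt{K/MN}$. The proof substitutes $MN$ for the number of rows in a theorem on transceivers by H\"ugel, Rauhut and Strohmer \cite[Theorem 2.1]{HRS}, so the work lies in \cite{HRS}. There, the singular values of the submatrix of target columns are bounded through a tail decoupling inequality and the noncommutative Bernstein inequality. A separate analysis then produces an exact dual certificate for deterministic phases. Clum and Mixon \cite{CM} extended this approach to sums of several random frequencies.

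For independent measurements, certificates are usually built by the golfing scheme of Gross \cite{Gross}, which Cand\`es and Plan \cite{CP} adapted to sparse vectors. A residual is corrected repeatedly with fresh batches of measurements, and unsuccessful batches are discarded. In phase retrieval, Huang and Li \cite{HL} recently saved logarithmic factors by letting the batches shrink; see also Cai \emph{et al.} \cite{Cai}. We use a scheme of this kind. We also use, in scalar form, Rudelson's device \cite{Rud} of bounding a deviation in terms of its own square root.

Three observations make the present proof short. First, the scalar errors that arise in golfing have mean zero in the transmit and in the receive positions separately. Applying Khintchine's inequality twice gives one moment bound, valid both on and off the support. Second, running the same scheme on the $K$ coordinate vectors of the support replaces the singular value estimate. Third, the resulting inequality survives the addition of rows. A transceiver array can therefore be cut into a transmitting and a receiving half, which replaces decoupling.

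The proof covers $M\neq N$ directly, which the substitution into \cite{HRS} does not justify. It also shows that the hypothesis of \cite[Theorem 4]{RHE} needs a correction when the full matrix is isotropic but one of the two arrays is not. We give a counterexample and prove the corrected statement. The coherence-based uniform guarantee of \cite{RHE} is a separate result and is not discussed here.

Section \ref{s:model} describes the model. Section \ref{s:rec} develops the recovery guarantee, and Section \ref{s:conc} concludes. All proofs are in the Appendix.

We write vectors and matrices in boldface, $\bv(g)$ for the $g$-th entry of $\bv$, and $\bv_S$ for $\bv$ with its entries outside $S$ set to zero. The symbols $(\cdot)^*$, $(\cdot)^H$ and $\odot$ stand for conjugation, conjugate transposition and the entrywise product. For a scalar random variable $X$, we put $\|X\|_{(p)}\triangleq(\E|X|^p)^{1/p}$, and $\psi_X(u)\triangleq\E\exp(juX)$ if $X$ is real.

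\section{System Model\label{s:model}}

\subsection{MIMO Radar Model}

Let $Z$ be the normalized aperture and $\phi_1,\ldots,\phi_G$ the grid of directions. The transmit positions $\xi_1,\ldots,\xi_M$ are independent and identically distributed (i.i.d.), and so are the receive positions $\zeta_1,\ldots,\zeta_N$. As in \cite{RHE}, there are two setups. With \emph{independent arrays}, the two families are independent of each other. With \emph{transceivers}, $M=N$ and $\xi_n=\zeta_n$ for all $n$.

Define $\bal_m,\bbe_n\in\mathbb{C}^G$ by
\[
\bal_m(g)=e^{-j\pi Z\phi_g\xi_m},\qquad \bbe_n(g)=e^{-j\pi Z\phi_g\zeta_n}.
\]
The $MN\times G$ measurement matrix $\bA$ has rows $\br_{mn}^H$, where $\br_{mn}\triangleq\bal_m\odot\bbe_n$. The only feature of these exponentials that the recovery proof uses is their unit modulus.

A random vector $\br$ is \emph{isotropic} if $\E[\br\br^H]=\bI$. The hypothesis of \cite[Theorem 4]{RHE}, assumed throughout, is
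\begin{equation}
\E[\br_{mn}\br_{mn}^H]=\bI\quad\text{for all }m,n.\label{e:iso}
\end{equation}
We call the transmit array isotropic if $\bal_1$ is, and the receive array isotropic if $\bbe_1$ is. For a row in which $\xi_m$ and $\zeta_n$ are independent, (\ref{e:iso}) reads
\[
\psi_\xi(u)\psi_\zeta(u)=0\quad\text{for }u=\pi Z(\phi_l-\phi_g),\ l\neq g.
\]
Hence (\ref{e:iso}) makes both arrays isotropic in the case of $N\geq2$ transceivers, and in the case of independent arrays with a common distribution.

\subsection{Problem Formulation}

Fix a scene $\bx\in\mathbb{C}^G$ and $1\leq K\leq G$, and let $S$ index $K$ entries of $\bx$ of largest modulus. From $\mathbf{y}=\bA\bx+\mathbf{e}$, where $\|\mathbf{e}\|_2\leq\sigma$, we compute a solution $\hat{\bx}$ of
\begin{equation}
\min_{\bz}\|\bz\|_1\quad\text{s.t.}\quad\|\mathbf{y}-\bA\bz\|_2\leq\sigma.\label{e:l1}
\end{equation}
We wish to bound $\|\hat{\bx}-\bx\|_2$ outside an event of probability $\varepsilon\in(0,1)$. Set
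\[
L\triangleq\lceil\log_2(2G/\varepsilon)\rceil,
\]
so that $G\leq2^L$ and $L\leq3\log(2G/\varepsilon)$.

\section{Recovery Guarantees\label{s:rec}}

We first study how the Gram matrix of a subarray acts on one fixed vector, and then chain several subarrays together. Subsections A and B deal with independent arrays.

\subsection{Statistics of the Gram matrix}

For a set $\Omega$ of transmitter--receiver pairs and a fixed vector $\bv$ supported on $S$, define
\begin{equation}
\bQ\triangleq\frac{1}{|\Omega|}\sum_{(m,n)\in\Omega}\br_{mn}\br_{mn}^H,\qquad\bw\triangleq(\bQ-\bI)\bv.\label{e:Q}
\end{equation}
In radar terms, $\bw$ is the sidelobe leakage obtained by beamforming the scene $\bv$ with the pairs in $\Omega$.

\begin{lemma}\label{l:mom}
Let $p\geq2$, and suppose that one of the following holds:
\begin{enumerate}
\item Both arrays are isotropic, $\Omega$ is a product set, and $\delta=4p\sqrt{K/|\Omega|}$.
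\item The rows in $\Omega$ can be partitioned into groups, each consisting of $d$ independent isotropic rows, and $\delta=2\sqrt{pK/d}$. (Here the transmit positions may also be held fixed.)
\end{enumerate}
Then
\begin{equation}
\sqrt{K}\max_{1\leq g\leq G}\|\bw(g)\|_{(p)}\leq(4\delta+\delta^2)\|\bv\|_2.\label{e:mom}
\end{equation}
\end{lemma}

\begin{proof} See Appendix A. \end{proof}

Part 1 is the essential case, and the only one needed for transceivers. It explains the measurement count: for $p$ of order $L$, the parameter $\delta$ is small when $|\Omega|$ is a large multiple of $KL^2$.

\subsection{Golfing over subarrays}

In this subsection we put $C_0=2^{28}$ and assume that
\begin{equation}
\begin{aligned}
MN&\geq C_0KL^2,\\
N&\geq C_0KL\quad\text{if $\bal_1$ is not isotropic},\\
M&\geq C_0KL\quad\text{if $\bbe_1$ is not isotropic}.
\end{aligned}\label{e:H}
\end{equation}
We form $5L$ disjoint \emph{cells} of elements. Let $M_0=\lfloor M/(5L)\rfloor$ and $N_0=\lfloor N/(5L)\rfloor$. Call the design \emph{one-sided} if exactly one array is isotropic, or if both are and $\min(M,N)<5L$. Otherwise call it \emph{two-sided}.
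\begin{itemize}
\item In a two-sided design, $M,N\geq5L$. A cell consists of $M_0$ transmitters and $N_0$ receivers. Any $t$ cells determine the set $\Omega$ of all $t^2M_0N_0$ pairs formed from their elements.
\item In a one-sided design we may assume, after exchanging the roles of the arrays, that the receive array is isotropic and $N\geq C_0KL/5$. We condition on the transmit positions. A cell consists of $N_0$ receivers, and $\Omega$ pairs the receivers of $t$ cells with all $M$ transmitters.
\end{itemize}
In both cases the cells are i.i.d. Since $\lfloor a\rfloor\geq a/2$ for $a\geq1$,
\begin{equation}
|\Omega|\geq MN\left(\frac{t}{10L}\right)^2,\qquad1\leq t\leq L.\label{e:size}
\end{equation}

\begin{corollary}\label{c:test}
Let $\Omega$ be determined by $t$ cells, $1\leq t\leq L$, and let $\bv$ be fixed and supported on $S$. With probability at least $1-2^{-t-1}$,
\begin{equation}
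\|\bw_S\|_2\leq\frac{\|\bv\|_2}{8}\quad\text{and}\quad\|\bw\|_\infty\leq\frac{L^2}{t^2}\,\frac{\|\bv\|_2}{8\sqrt{K}}.\label{e:test}
\end{equation}
\end{corollary}

\begin{proof} See Appendix B. \end{proof}

A subarray satisfying (\ref{e:test}) reproduces $\bv$ on $S$ up to a residual eight times smaller. Halving $t$ increases the leakage bound only fourfold. We can therefore correct the residual with half as many cells, and continue in this way with $O(L)$ cells in total. This yields the following inequality.

\begin{proposition}\label{p:key}
Assume (\ref{e:H}). Let $\bv$ be fixed and supported on $S$, with $\|\bv\|_2\leq\sqrt{K}$. With probability at least $1-2^{-L}$, every $\bh\in\mathbb{C}^G$ satisfies
\begin{equation}
|\bv^H\bh|\leq\frac{\|\bh_S\|_2+\|\bh_{S^c}\|_1}{4}+15\sqrt{\frac{K}{MN}}\,\|\bA\bh\|_2.\label{e:key}
\end{equation}
\end{proposition}

\begin{proof} See Appendix C. \end{proof}

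\subsection{Non-uniform recovery}

Applied to the sign pattern of $\bx_S$, Proposition \ref{p:key} controls the recovery error off $S$. Applied to the coordinate vectors of $S$, scaled by $\sqrt K$, it controls the error on $S$.

\begin{theorem}[Non-uniform recovery guarantee]\label{t:main}
There are absolute constants $C$ and $C_1$ with the following property. Consider independent arrays or transceivers satisfying (\ref{e:iso}), and let
\begin{equation}
MN\geq CK\log^2(2G/\varepsilon).\label{e:MN}
\end{equation}
If an array fails to be isotropic, assume in addition that
\begin{equation}
\begin{aligned}
N&\geq CK\log(2G/\varepsilon)\quad\text{if $\bal_1$ is not isotropic},\\
M&\geq CK\log(2G/\varepsilon)\quad\text{if $\bbe_1$ is not isotropic}.
\end{aligned}\label{e:side}
\end{equation}
Then, with probability at least $1-\varepsilon$, for all $\sigma\geq0$ and all $\mathbf{e}$ with $\|\mathbf{e}\|_2\leq\sigma$, every solution of (\ref{e:l1}) obeys
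\begin{equation}
\|\hat{\bx}-\bx\|_2\leq C_1\sigma\sqrt{\frac{K}{MN}}+4\|\bx_{S^c}\|_1.\label{e:err}
\end{equation}
\end{theorem}

\begin{proof} See Appendix D. \end{proof}

For a $K$-sparse scene the last term vanishes, and (\ref{e:MN}) and (\ref{e:err}) are the measurement count and error bound of \cite[Theorem 4]{RHE}. Nothing is assumed about the phases of $\bx$ or the spacing of the grid. Since the proof applies to any vectors $\bal_m$, $\bbe_n$ with unit-modulus entries, it also gives \cite[Theorem 2.1]{HRS}, apart from the values of the constants. We obtain $C=54C_0$ and $C_1=296$. These values are not optimized and are larger than those in \cite{HRS}.

\subsection{Element locations and isotropy}

Condition (\ref{e:side}) is void for transceivers and for arrays with a common distribution. It is void in particular for the uniformly distributed arrays simulated in \cite{RHE}, whatever the ratio $M/N$. It cannot be removed in general, as the following variant of the Dirac comb example of \cite{CRT} shows.

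\begin{proposition}\label{p:counter}
Let $K\geq2$ divide $G$, and let $M$, $N$ and $C_1>0$ be arbitrary. There exist a uniform grid, independent arrays whose positions have densities, a $K$-sparse $\bx$ and $\sigma>0$ with the following properties. The receive array is isotropic, (\ref{e:iso}) holds, and, for $\mathbf{e}=\mathbf{0}$, the bound (\ref{e:err}) fails with probability at least $4^{-N/K}$.
\end{proposition}

\begin{proof} See Appendix E. \end{proof}

For $K=2$ and $N=1$, the failure probability is at least $1/2$ however large $M$ is. Thus (\ref{e:iso}) and (\ref{e:MN}) alone do not imply recovery, contrary to the literal statement of \cite[Theorem 4]{RHE}. For $\varepsilon=1/G$, the example forces $N\geq K\log_4G$, which is (\ref{e:side}) up to a constant. This is a worst-case statement, and particular designs may need fewer elements.

\section{Conclusions\label{s:conc}}

The $K\log^2(G/\varepsilon)$ guarantee for random MIMO arrays follows from one scalar moment bound and a golfing scheme over shrinking subarrays. The same argument handles transceivers, unequal arrays, noise and approximately sparse scenes. When both arrays are isotropic, a condition on the product $MN$ suffices. When one is not, the other may have to supply on the order of $K\log(G/\varepsilon)$ elements by itself.

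\section{Appendix}

\subsection{Proof of Lemma \ref{l:mom}}

Khintchine's inequality states that $\|\sum_i\epsilon_ia_i\|_{(p)}\leq\sqrt{p}\,(\sum_ia_i^2)^{1/2}$ for real $a_i$, independent uniform signs $\epsilon_i$ and $p\geq2$ (see, e.g., \cite{dlPG}). It implies the Marcinkiewicz--Zygmund inequality: for independent, bounded, mean-zero complex random vectors $\bz_i$,
\begin{equation}
\Big\|\,\big\|\textstyle\sum_i\bz_i\big\|_2\Big\|_{(p)}\leq2\sqrt{p}\,\Big\|\big(\textstyle\sum_i\|\bz_i\|_2^2\big)^{1/2}\Big\|_{(p)}.\label{e:MZ}
\end{equation}
Indeed, by Jensen's inequality the left side does not decrease when an independent copy is subtracted from each $\bz_i$. The differences are symmetric, so the left side is at most twice the same norm of $\sum_i\epsilon_i\bz_i$. Now fix the $\bz_i$, write $\|\sum_i\epsilon_i\bz_i\|_2^2$ as a sum over real coordinates, and apply the triangle inequality for $\|\cdot\|_{(p/2)}$ followed by Khintchine's inequality.

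Assume $\|\bv\|_2=1$, and let $\Phi<\infty$ be the left side of (\ref{e:mom}). In part 2, $\bw$ is the average of the corresponding vectors of the groups, so we may assume that there is a single group. Fix $g$. Then $\bw(g)$ is the average over $\Omega$ of
\begin{align*}
f_{mn}&\triangleq\br_{mn}(g)\,\br_{mn}^H\bv-\bv(g)\\
&=\sum_{l\neq g}\bv(l)\,\bal_m(g)\bal_m(l)^*\,\bbe_n(g)\bbe_n(l)^*.
\end{align*}
We claim that
\begin{equation}
\sqrt{K}\|\bw(g)\|_{(p)}\leq\delta\|R\|_{(p)},\quad R\triangleq\Big(\frac{1}{|\Omega|}\sum_\Omega|f_{mn}|^2\Big)^{1/2}.\label{e:sq}
\end{equation}
In part 2 the $f_{mn}$ are independent with mean zero, and this is (\ref{e:MZ}). In part 1, $f_{mn}$ has mean zero in each of $\bal_m$ and $\bbe_n$ when the other is fixed. Apply (\ref{e:MZ}) first to the scalars $\sum_mf_{mn}$ with the transmitters fixed, and then to the vectors $(f_{mn})_n$ with the receivers fixed. This gives
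\begin{align*}
\Big\|\sum_{m,n}f_{mn}\Big\|_{(p)}&\leq2\sqrt{p}\,\Big\|\Big(\sum_n\Big|\sum_mf_{mn}\Big|^2\Big)^{1/2}\Big\|_{(p)}\\
&\leq4p\,\Big\|\Big(\sum_{m,n}|f_{mn}|^2\Big)^{1/2}\Big\|_{(p)},
\end{align*}
which is (\ref{e:sq}).

Since $|\br_{mn}(g)|=1$ and $\bv^H\bQ\bv=1+\bv^H\bw$, we have
\[
R\leq(\bv^H\bQ\bv)^{1/2}+|\bv(g)|\leq2+|\bv^H\bw|^{1/2}.
\]
Also $\|\bv^H\bw\|_{(p)}\leq\Phi$, because $\|\bv\|_1\leq\sqrt{K}$. Maximizing (\ref{e:sq}) over $g$ therefore yields
\[
\Phi\leq\delta(2+\sqrt{\Phi})\leq2\delta+\delta^2/2+\Phi/2,
\]
and (\ref{e:mom}) follows.

\subsection{Proof of Corollary \ref{c:test}}

Let $\|\bv\|_2=1$ and $p=2t\lambda$ with $\lambda\geq1$. In a two-sided design with both arrays isotropic, (\ref{e:H}) and (\ref{e:size}) give $|\Omega|\geq C_0Kt^2/100$. So part 1 of Lemma \ref{l:mom} applies with $\delta\leq80\lambda/\sqrt{C_0}$.

In the other designs we use part 2. If the design is one-sided, group the rows by transmitter, so that $d=tN_0$. These rows are isotropic, since entrywise multiplication by a fixed $\bal_m$ preserves isotropy. If neither array is isotropic, split the rectangle $\Omega$ into cyclic diagonals of length $d=t\min(M_0,N_0)$. The rows on a diagonal share no element, so they are independent. In both cases $d\geq tC_0K/50$, whence $\delta\leq20\sqrt{\lambda/C_0}$.

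Thus $\delta\leq\lambda/200$ in every design, and (\ref{e:mom}) gives
\[
\sqrt{K}\max_g\|\bw(g)\|_{(2t\lambda)}\leq\lambda^2/32.
\]
Take $\lambda=1$. The triangle inequality for $\|\cdot\|_{(t)}$, applied to $\sum_{g\in S}|\bw(g)|^2$, shows that $\E\|\bw_S\|_2^{2t}\leq32^{-2t}$. By Markov's inequality, the first bound in (\ref{e:test}) fails with probability at most $16^{-t}$. Now take $\lambda=L/t$. By Markov's inequality and a union bound, the second fails with probability at most $G\,16^{-L}\leq8^{-L}$. The sum is at most $2\cdot8^{-t}\leq2^{-t-1}$.

\subsection{Proof of Proposition \ref{p:key}}

Extend the $5L$ cells by fictitious ones to an infinite i.i.d.\ sequence. Put $\bv_0=\bv$ and $t_k=\lceil2^{-k}L\rceil$. At stage $k=0,\ldots,L-1$, take the next $t_k$ unused cells and test (\ref{e:test}) for $\bv_k$. Repeat with fresh cells until the test is passed. Let $\bQ_k$ and $\bw_k$ be the quantities (\ref{e:Q}) for the successful attempt, and set $\bv_{k+1}=-(\bw_k)_S$.

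\subsubsection{Number of cells}
The successful attempts use $\sum_kt_k\leq3L$ cells. Let $F_k$ be the number of failures at stage $k$. The cells of each attempt are independent of everything inspected earlier, including $\bv_k$. By Corollary \ref{c:test}, conditionally on the earlier stages,
\[
\E\,2^{t_kF_k}\leq\sum_{i\geq0}2^{t_ki}\,2^{-(t_k+1)i}=2.
\]
The number $W=\sum_kt_kF_k$ of discarded cells thus satisfies $\E\,2^W\leq2^L$, and so $\Pr(W>2L)\leq2^{-L}$. In a one-sided design this holds for every choice of transmit positions, hence also unconditionally. Assume from now on that $W\leq2L$. Then no fictitious cell is used, and every $\bQ_k$ is formed from rows of $\bA$.

\subsubsection{The inequality}
Summing the identities $\bv_k=\bQ_k\bv_k-(\bw_k)_{S^c}+\bv_{k+1}$ gives
\begin{equation}
\bv=\bv_L-\sum_{k<L}(\bw_k)_{S^c}+\sum_{k<L}\bQ_k\bv_k.\label{e:tel}
\end{equation}
By (\ref{e:test}) and $L/t_k\leq2^k$,
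\[
\|\bv_k\|_2\leq8^{-k}\sqrt{K},\qquad\|\bw_k\|_\infty\leq2^{-k}/8.
\]
Hence $\sum_k\|\bw_k\|_\infty\leq1/4$, and $\|\bv_L\|_2\leq1/4$ because $K\leq2^L$. The first two terms of (\ref{e:tel}) therefore contribute at most $(\|\bh_S\|_2+\|\bh_{S^c}\|_1)/4$ to $|\bv^H\bh|$.

For the last term, (\ref{e:test}) gives $\bv_k^H\bQ_k\bv_k\leq\frac98\|\bv_k\|_2^2$, and (\ref{e:size}) gives $\bh^H\bQ_k\bh\leq100\cdot4^k\|\bA\bh\|_2^2/(MN)$. By the Cauchy--Schwarz inequality,
\[
\sum_{k<L}|\bv_k^H\bQ_k\bh|\leq10\sqrt{\frac98}\,\sum_{k\geq0}4^{-k}\sqrt{\frac{K}{MN}}\,\|\bA\bh\|_2.
\]
The numerical factor is $10\sqrt2<15$, which proves (\ref{e:key}).

\subsection{Proof of Theorem \ref{t:main}}

Take $C=54C_0$. For independent arrays, (\ref{e:MN}) and (\ref{e:side}) imply (\ref{e:H}). For transceivers, (\ref{e:MN}) forces $N\geq2$. The rows with $m\leq\lfloor N/2\rfloor<n$ then form the matrix $\bA'$ of two independent isotropic arrays. It has at least $N^2/6\geq C_0KL^2$ rows, and $\|\bA'\bh\|_2\leq\|\bA\bh\|_2$. In both setups, therefore, the conclusion of Proposition \ref{p:key} holds for $\bA$, with $37>15\sqrt6$ in place of $15$.

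Let $\bs(g)=\bx(g)/|\bx(g)|$ at the non-zero entries of $\bx_S$, and $\bs(g)=0$ elsewhere. Apply the proposition to $\bs$, and to $\sqrt{K}$ times each coordinate vector of $S$. All $K+1$ conclusions hold outside an event of probability $(K+1)2^{-L}\leq\varepsilon$.

Put $\bh=\hat{\bx}-\bx$. Since $\bx$ is feasible in (\ref{e:l1}), we have $\|\bA\bh\|_2\leq2\sigma$ and
\[
\|\bx\|_1\geq\|\bx+\bh\|_1\geq\|\bx_S\|_1-|\bs^H\bh|+\|\bh_{S^c}\|_1-\|\bx_{S^c}\|_1.
\]
Consequently $D\triangleq\|\bh_S\|_2+\|\bh_{S^c}\|_1$ satisfies
\begin{align*}
D&\leq\sqrt{K}\max_{g\in S}|\bh(g)|+|\bs^H\bh|+2\|\bx_{S^c}\|_1\\
&\leq\frac{D}{2}+148\,\sigma\sqrt{\frac{K}{MN}}+2\|\bx_{S^c}\|_1.
\end{align*}
As $\|\bh\|_2\leq D$, this gives (\ref{e:err}) with $C_1=296$.

\subsection{Proof of Proposition \ref{p:counter}}

Take $Z=G-1$, $\phi_g=-1+2(g-1)/Z$ and $0<\eta\leq1/(2G)$. Let $\xi$ be uniform on $[0,\eta]$. Let $\zeta=J/G+\zeta'$, where $J$ is uniform on the $G$ integers in $[-G/2,G/2)$ and $\zeta'$ is independent and uniform on $[0,\eta]$. Both positions have densities supported in $[-\frac12,\frac12]$. Since $\psi_{J/G}(2\pi i)=0$ for integers $0<|i|<G$, the receive array is isotropic and (\ref{e:iso}) holds.

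Let $\bx$ be the indicator of the $K$ multiples of $G/K$ in $\{1,\ldots,G\}$. The $(m,n)$ entry of $\bA\bx$ has modulus $|P(\xi_m+\zeta_n)|$, where
\[
P(z)=\sum_{i=1}^{K}\exp(j2\pi iGz/K).
\]
We have $|P'|\leq2\pi GK$, and $P(J/G)=0$ unless $K$ divides $J$. With probability $(1-1/K)^N\geq4^{-N/K}$, no receiver has $J$ divisible by $K$. On this event,
\[
\|\bA\bx\|_2\leq\sigma\triangleq4\pi GK\eta\sqrt{MN},
\]
so for $\mathbf{e}=\mathbf{0}$ the solution of (\ref{e:l1}) is $\hat{\bx}=\mathbf{0}$. Its error is $\sqrt{K}$. The right side of (\ref{e:err}) equals $4\pi C_1GK\eta\sqrt{K}$, which is smaller once $\eta<1/(4\pi C_1GK)$.

\end{document}
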